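# Sharp Identification of Principal Survivor Quantile Curves under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment contrasts in residual lifetime often shrink as the landmark time increases. Whether this reflects waning efficacy or selective survival is a question about the whole curve of the Principal Survivor Quantile Contrast (PSQC). Existing methods identify this curve under cross-world assumptions or bound it one landmark at a time. We determine exactly which curves two marginal survival distributions allow. The result holds at a fixed quantile level, for continuous and strictly increasing distribution functions, under monotonicity on a window of landmarks. It requires neither principal ignorability nor any restriction on the shape of the curve. The identified set is described by explicit inequalities that are linear in the two survival functions. They give exact criteria for a constant effect and for the absence of selection effects, and they can establish waning when sharp pointwise bounds cannot. The proof rests on an existence theorem for bivariate distributions with prescribed values along a possibly non-monotone graph. For continuous curves, the same theorem gives an exact but less explicit characterization with baseline covariates and without monotonicity.

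**Keywords:** Causal inference; Quantile residual life; Partial identification; Principal stratification; Copula

## 1 Introduction

Clinicians often need to know whether a treatment keeps working among patients who have already survived for some time. In the NSABP B-14 trial, Hong et al. (2026) estimated that the difference in the 0.3-quantile of residual lifetime between tamoxifen and placebo falls from 3.3 years at the first annual landmark to 0.9 years at the fifth. This Observed Survivor Quantile Contrast (OSQC) compares different patients in the two arms. As with hazard ratios (Hernán, 2010), its decline may reflect selection. Hong et al. therefore introduced the PSQC, which makes the comparison within the principal stratum of patients who would reach the landmark under either treatment (Frangakis and Rubin, 2002; see also Comment et al., 2019).

The PSQC depends on the joint law of two potential event times that are never observed together. Hong et al. (2026) identify it under monotonicity and principal ignorability. Bae et al. (2026) assume conditional cross-world independence and relax it through a Gaussian copula. At a single landmark, sharp trimming bounds are available (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Imai, 2008; Lee, 2009). Related bounds cover transition probabilities in a given period (Vikström et al., 2018) and limited departures from principal ignorability (Chen et al., 2026). Waning, however, concerns the shape of a curve. One joint law must produce the contrasts at all landmarks, and pointwise bounds do not say when such a law exists.

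The underlying problem is to construct a bivariate distribution with given margins and given values along a curve. Copula theory treats increasing curves (Genest et al., 1999; De Baets et al., 2019; Xie and Zou, 2026). The extreme joint distribution functions of two ordered variables are also known (Arnold et al., 2020; Nutz and Wang, 2022). Our problem combines an order constraint with a curve that need not increase, because a quantile can move in either direction as its stratum shrinks. We know of no existence criterion that covers this case.

We give such a criterion. Its main ingredient is a measure, the *capacity*, which records how many patients can remain in the stratum in each region that the quantile has already crossed. For continuous, strictly increasing margins and under monotonicity, the capacity determines the exact identified set of the PSQC curve (Theorem 1). It also determines when pointwise bounds lose no information, and it shows that in general no fixed number of landmarks suffices (Theorem 2). The backward construction in the proof was suggested by a discrete problem on the running medians of a permutation (AtCoder, 2017).

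Section 2 states the assumptions and the main results, and Section 3 gives a confidence set for the curve. Section 4 presents the general existence theorem and treats covariates, failure of monotonicity and other landmark summaries. Section 5 works through an example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal framework for principal survivor quantile curves

### 2.1 Setup and target estimand

Let $A\in\{0,1\}$ be the treatment, $X\in\mathbb R^p$ the baseline covariates, $T_0,T_1>0$ the potential event times and $C$ the censoring time. We observe $X$, $A$, $\min(T,C)$ and $I(T\le C)$. Write $P_a$ for the law of $T_a$, $F_a$ for its distribution function and $\bar F_a=1-F_a$.

Fix $\tau\in(0,1)$ and a window of landmarks $W=[t_-,t_+]$ with $0\le t_-<t_+$. For $t\in W$, define
$$
g_a(t)=\inf\{y: P(T_a\le y\mid T_0>t,\,T_1>t)\ge\tau\},\qquad \delta^{PS}(t)=g_1(t)-g_0(t). \tag{1}
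$$
Thus $g_a(t)-t$ is the residual-life quantile of the always-survivors, and $\delta^{PS}$ is the PSQC curve. The OSQC is obtained by conditioning on $T_a>t$ instead.

### 2.2 Assumptions

**Assumption 1 (Identified margins).** We have $T=T_A$, $(T_0,T_1)\perp A\mid X$ and $(T_0,T_1)\perp C\mid A,X$. Moreover, $0<P(A=1\mid X)<1$ and $P(C\ge t\mid A,X)>0$ for all $t$.

**Assumption 2 (Regularity).** The laws $P_a(\cdot\mid x)$ have no atoms. Each $F_a$ is strictly increasing from time zero until it reaches one, and $F_a(t_+)<1$.

**Assumption 3 (Monotonicity on the window).** $P(T_0>t\ge T_1)=0$ for every $t\in W$.

Assumption 1 identifies $P_0(\cdot\mid x)$ and $P_1(\cdot\mid x)$, and nothing more about $(T_0,T_1)$. Indeed, any coupling of these laws reproduces the observed distribution if $(A,C)$ is drawn independently of it given $X$. Assumption 3 is the monotonicity condition of Hong et al. (2026), imposed at each landmark under study.

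Until Section 4 we use only $P_0$ and $P_1$. The results are therefore sharp for a trial without covariates, or within one level of $X$. When $P_0$ and $P_1$ are standardized over $X$, the restrictions remain valid, but covariates may add further ones.

Under Assumption 3, the stratum at $t$ is $\{T_0>t\}$. Hence $g_0$ is identified by $\bar F_0(g_0(t))=(1-\tau)\bar F_0(t)$, and it remains to characterize $g_1$. We call $g:W\to\mathbb R$ **compatible** if some coupling of $P_0$ and $P_1$ satisfies Assumption 3 and
$$
P\{T_1\le g(t)\mid T_0>t\}=\tau\qquad\text{for all }t\in W. \tag{2}
$$
We call $g$ **strictly compatible** if the coupling can be chosen so that $g(t)$ is always the smallest solution, as in (1). A compatible function necessarily has $g(t)>t$.

### 2.3 Identification of the PSQC curve

At one landmark, the trimming bounds are
$$
\underline b(t):=F_1(t)+\tau\bar F_0(t)\;\le\;F_1(g(t))\;\le\;1-(1-\tau)\bar F_0(t)=:\overline b(t). \tag{3}
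$$
Their width is $D(t)=F_0(t)-F_1(t)$. This is the proportion of *protected* patients, who reach $t$ only if treated.

To see what (3) misses, suppose that $g$ rises between landmarks $r<r'$. An always-survivor at $r'$ with $g(r)<T_1\le g(r')$ has passed from above the quantile to below it. The mass above the quantile falls by exactly $(1-\tau)\{F_0(r')-F_0(r)\}$, and nobody joins the stratum. Such patients can therefore have at most this mass, at $r'$ and at every later landmark.

Accordingly, a **sweep** is a pair $r<r'$ in $W$ with $g(r)\ne g(r')$. Its interval $J$ and cost $c$ are
$$
\begin{aligned}
J&=(g(r),g(r')], & c&=(1-\tau)\{F_0(r')-F_0(r)\}, &&\text{if } g(r)<g(r'),\\
J&=(g(r'),g(r)], & c&=\tau\{F_0(r')-F_0(r)\}, &&\text{if } g(r)>g(r').
\end{aligned}
$$
The sweep is *completed by* $t$ if $r'\le t$. With $\mu_t$ the restriction of $P_1$ to $(t,\infty)$, the **capacity** of a Borel set $B$ is
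$$
\kappa_t(B)=\inf\Big\{\mu_t\Big(B\setminus\bigcup_{i=1}^kJ_i\Big)+\sum_{i=1}^kc_i\Big\}. \tag{4}
$$
The infimum is over all $k\ge0$ and all families of $k$ sweeps completed by $t$.

**Theorem 1 (Identified set).** *Suppose Assumptions 1 and 2 hold, and let $g:W\to\mathbb R$ be any function with $g(t)>t$.*

*(a) The function $g$ is compatible if and only if, for every $t\in W$ and every finite family of sweeps completed by $t$,*
$$
(1-\tau)\bar F_0(t)\le\bar F_1(g(t)), \tag{5}
$$
$$
\tau\bar F_0(t)\le P_1\Big((t,g(t)]\setminus\bigcup_{i=1}^kJ_i\Big)+\sum_{i=1}^kc_i. \tag{6}
$$

*(b) It is strictly compatible if and only if, in addition, it is lower semicontinuous and $\kappa_t(g(t)-\varepsilon,g(t)]>0$ for all $t\in W$ and $\varepsilon>0$.*

*Under Assumption 3, the PSQC curves allowed by $P_0$ and $P_1$ are exactly the differences $g-g_0$ with $g$ as in (b).*

Inequality (5) and the case $k=0$ of (6) are the bounds (3). The cases $k\ge1$ are the additional restrictions across landmarks. Together, the inequalities (6) say that $\kappa_t(t,g(t)]\ge\tau\bar F_0(t)$.

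For smooth curves the infimum can be evaluated. Suppose that $F_a$ has density $f_a$, and that $g$ is continuously differentiable with finitely many critical points. Then $\kappa_t$ is a measure on $(t,\infty)$ with density
$$
\min\Big\{f_1(y),\ \min_{r\le t:\ g(r)=y}\frac{w(r)f_0(r)}{|g'(r)|}\Big\}, \tag{7}
$$
where $w=1-\tau$ if $g'>0$ and $w=\tau$ if $g'<0$. The faster the quantile crosses a region, the fewer always-survivors can remain there.

**Remark (Limited follow-up).** The criterion uses $F_0$ only on $W$ and $F_1$ only up to $\sup g$. If follow-up ends at $L$, it still applies whenever $g,g_0\le L$, and its verdict does not depend on the unobserved tails.

### 2.4 Constant effects and selection effects

For a continuous nondecreasing $g$, define
$$
p(t)=\bar F_1(g(t))-(1-\tau)\bar F_0(t),\qquad \rho(t)=\min\{r\in W:g(r)\ge t\}.
$$
Under (2), $p(t)$ is the mass of protected patients who outlive the quantile. Let $N(t)$ be the total decrease of $p$ on $[\rho(t),t]$. That is, $N(t)$ is the supremum of $\sum_i\{p(r_i)-p(r_i')\}$ over finite families of non-overlapping subintervals $[r_i,r_i']$.

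**Corollary 1 (Nondecreasing quantile curves).** *Under Assumptions 1 and 2, a continuous nondecreasing $g$ with $g(t)>t$ is compatible if and only if*
$$
0\le p(t)\le D(t)-N(t)\qquad\text{for all }t\in W. \tag{8}
$$

The pointwise bounds require only $0\le p\le D$. Condition (8) deducts every recent decrease of $p$ from the available protected mass. It settles two hypotheses of direct interest.

- **Constant effect.** A constant contrast $\gamma\ge0$ is compatible exactly when (8) holds for $g=g_0+\gamma$.
- **No selection effect.** Equality of the PSQC and the OSQC on $W$ corresponds to the curve $g^*$ with $\bar F_1(g^*(t))=(1-\tau)\bar F_1(t)$, for which $p=(1-\tau)D$. This curve is compatible exactly when, for each $t$, the total decrease of $D$ on $[\rho(t),t]$ is at most $\tau D(t)/(1-\tau)$.

In particular, under monotonicity, survival curves that reconverge quickly enough prove the presence of a selection effect.

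### 2.5 When pointwise bounds suffice

Inequalities between measures "on $W$" refer to all Borel subsets of $W$.

**Theorem 2 (Pointwise and joint sharpness).** *Suppose Assumptions 1 and 2 hold and $D>0$ on $(t_-,t_+]$.*

*(a) Every function satisfying (3) on $W$ is compatible if and only if $P_1\le\tau P_0$ on $W$.*

*(b) Suppose that $t_-=0$, that $P_1\le P_0$ on $W$, and that $F_1(t_+)>\tau F_0(t_+)$. For every $K\geq1$ there is a continuous incompatible function that, at any $K$ landmarks, agrees with some compatible function.*

With densities, the condition in (a) is $f_1\le\tau f_0$. For $\tau=0.3$, treatment would have to lower the event density by at least 70% throughout the window. For the more moderate benefits in (b), no procedure that examines a bounded number of landmarks at a time recovers the identified set.

## 3 Estimation and Inference

Because (5) and (6) are linear in the survival functions, a simultaneous confidence band yields a confidence set for the curve. Let $L\ge g_0(t_+)$. Let $\widehat F_0,\widehat F_1$ be estimators, such as Kaplan–Meier or inversely weighted estimators, for which
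$$
P\Big\{\max_a\sup_{y\le L}|\widehat F_a(y)-F_a(y)|\le\varepsilon_n\Big\}\ge1-\alpha. \tag{9}
$$
Define $\mathcal C_n$ as the set of differences $g-\tilde g_0$, where both functions take values in $(t,L]$ at $t$ and the following hold with $\widehat F_a$ in place of $F_a$:

1. The equation $\bar F_0(\tilde g_0(t))=(1-\tau)\bar F_0(t)$ and inequality (5) hold up to $2\varepsilon_n$.
2. Every inequality (6) with $k$ sweeps holds up to $(4k+3)\varepsilon_n$.

**Proposition 1 (Confidence set).** *Suppose Assumptions 1 and 2 and (9) hold. With probability at least $1-\alpha$, $\mathcal C_n$ contains $g-g_0$ for every compatible $g\le L$. Suppose also that the estimators are uniformly consistent on $[0,L]$ and $\varepsilon_n\to0$. Then, for each fixed incompatible $g$ with $t<g(t)\le L$, the curve $g-g_0$ is excluded with probability tending to one.*

Under Assumption 3 and $g_1\le L$, rejecting a shape hypothesis when $\mathcal C_n$ contains no curve of that shape is therefore a level-$\alpha$ test. No density estimate is needed.

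## 4 Supplementary Analysis: Covariates and Departures from Monotonicity

### 4.1 A general existence theorem

Within a covariate level, the marginal quantile corresponds to a quantile level that changes with $t$. We therefore allow the masses on the two sides of the curve to be arbitrary.

Let $(\mu_t)_{t\in W}$ be finite atomless measures on $\mathbb R$ that are nonincreasing in $t$. A **thinning** is a nonincreasing family of measures $(\sigma_t)_{t\in W}$ with $\sigma_t\le\mu_t$. Let $g:W\to\mathbb R$ be arbitrary and let $\ell,u:W\to[0,\infty)$ be continuous. A thinning **fits** $(g,\ell,u)$ if
$$
\sigma_t(-\infty,g(t)]=\ell(t),\qquad\sigma_t(g(t),\infty)=u(t)\qquad\text{for all }t\in W.
$$
Every pair $r\le r'$ now defines a sweep, with interval $J$, cost $c$ and demand $d$:

| Direction | $J$ | $c$ | $d$ |
|---|---|---|---|
| Upward, $g(r)\le g(r')$ | $(g(r),g(r')]$ | $u(r)-u(r')$ | $\ell(r')-\ell(r)$ |
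| Downward, $g(r)\ge g(r')$ | $(g(r'),g(r)]$ | $\ell(r)-\ell(r')$ | $u(r')-u(r)$ |

A pair with $g(r)=g(r')$ counts in both directions. When all costs are nonnegative, define $\kappa_t$ by (4).

**Theorem 3 (Prescribed values along a graph).** *In this setting, a fitting thinning exists if and only if:*

*(i) $c\ge0$ for every sweep;*

*(ii) $d\le\kappa_{r'}(J)$ for every sweep $(r,r')$;*

*(iii) $\ell(t)\le\kappa_t(-\infty,g(t)]$ and $u(t)\le\kappa_t(g(t),\infty)$ for every $t\in W$.*

Take $W=[0,1]$, $\mu_t$ uniform on $[0,1]$ and $\ell(t)+u(t)=1-t$. Theorem 3 then characterizes the values that a copula can take along the graph of any continuous map of $[0,1]$ into itself, monotone or not.

### 4.2 Covariates and non-monotone treatment effects

In the next result, $h$ is the size of the stratum and $m_a$ is its mass at or below $g_a$. The measure $\beta_a$ describes exits from the stratum caused by the event under treatment $a$. Dependence on $x$ is suppressed.

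**Theorem 4 (General characterization).** *Suppose Assumptions 1 and 2 hold, and let $g_0,g_1$ be continuous functions on $W$ with $g_a(t)>t$. Consider the requirement*
$$
P\{T_a\le g_a(t)\mid T_0>t,\,T_1>t\}=\tau,\qquad t\in W,\ a=0,1,
$$
*with conditioning events of positive probability. Some law of $(X,T_0,T_1)$ consistent with the observed distribution meets it if and only if there are continuous functions $h,m_0,m_1$ on $W$ and measures $\beta_0,\beta_1$ on $W$, all depending measurably on $x$, such that:*

*(i) $E\{m_a(t)\}=\tau E\{h(t)\}>0$ for all $t$ and $a$;*

*(ii) for almost every $x$, $\beta_a\le P_a(\cdot\mid x)$ and*
$$
h(t)=h(t_+)+(\beta_0+\beta_1)(t,t_+],\qquad h(t_-)\ge\bar F_0(t_-\mid x)+\bar F_1(t_-\mid x)-1;
$$

*(iii) for almost every $x$ and each $a$, the functions*
$$
\ell(t)=m_a(t)-\beta_a(t,g_a(t)],\qquad u(t)=h(t)-m_a(t)-\beta_a(g_a(t),\infty)
$$
*are nonnegative and satisfy the conditions of Theorem 3 with $g=g_a$ and $\mu_t=\{P_a(\cdot\mid x)-\beta_a\}|_{(t,\infty)}$.*

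*Adding Assumption 3 amounts to fixing $h=\bar F_0(\cdot\mid x)$, $\beta_0=P_0(\cdot\mid x)|_W$ and $\beta_1=0$.*

Theorem 4 replaces the unknown bivariate law by unknown functions of time alone. Unlike Theorem 1, it does not eliminate these functions.

### 4.3 Other landmark summaries

Under monotonicity, Theorem 3 also characterizes the continuous conditional survival curves $\pi(t)=P(T_1>t+s\mid T_0>t)$ at a fixed horizon $s>0$. One takes $g(t)=t+s$, $u=\pi\bar F_0$ and $\ell=\bar F_0-u$, and applies Step 1 of Appendix B.

Restricted means can be handled with the shadow measures of Beiglböck and Juillet (2016). Let $Z=\min(T_1,L)$ with $L>t_+$, and let $M(t)=E\{Z\,I(T_0>t)\}$. The restricted mean residual life of the always-survivors under treatment is $M(t)/\bar F_0(t)-t$.

**Proposition 2 (Restricted mean curves).** *Under Assumptions 1 and 2, a function $M$ on $W$ arises from a coupling of $P_0$ and $P_1$ satisfying Assumption 3 if and only if the following holds. There is a bounded measurable $\psi$, constant on $(t_+,\infty)$, such that*
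$$
M(t)=\int_{(t,\infty)}\psi\,dP_0,\qquad\int_{(t,\infty)}\varphi(\psi)\,dP_0\le E\{\varphi(Z)I(T_1>t)\}
$$
*for every $t\in W$ and every nonnegative convex $\varphi$.*

The first identity determines $\psi$ almost everywhere on $(t_-,\infty)$, so this criterion is explicit as well.

## 5 Numerical Illustration

Let $\tau=1/2$ and $W=[0,8]$, and let $T_0$ be uniform on $(0,20)$. Let $20f_1$ equal

- $1/2$ on $(0,2]$;
- $1/4$ on $(11,12]\cup(13,14]$;
- $7/4$ on $(12,13]\cup(14,15]$;
- $1$ elsewhere on $(0,21]$.

Then $g_0(t)=10+t/2$, and the baseline contrast is identified as $\delta^{PS}(0)=1$. Table 1 evaluates the hypothesis of a constant contrast, $g(t)=11+t/2$. The functions $D$, $p$ and $N$ are linear between the listed landmarks.

**Table 1.** Pointwise bounds and the terms of (8) for a constant contrast of one year.

| $t$ | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Bounds on $\delta^{PS}(t)$ | $[1,1]$ | $[0,10/7]$ | $[3/7,1]$ | $[0,10/7]$ | $[3/7,1]$ |
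| $20D(t)$ | 0 | 1 | 1 | 1 | 1 |
| $20p(t)$ | 0 | 3/4 | 0 | 3/4 | 0 |
| $20N(t)$ | 0 | 0 | 3/4 | 3/4 | 3/2 |

Since $0\le p\le D$ throughout, the constant curve lies within the pointwise bounds at every landmark. These bounds remain sharp under monotonicity on the whole window. Indeed, for each $\lambda\in[0,1]$, the curve with $p=\lambda D$ is nondecreasing and satisfies (8).

Nevertheless, (8) fails for the constant curve at $t=6$. The single sweep $(2,4)$ certifies the failure, since (6) would require $0.35\le0.275+0.05$.

Every compatible contrast equals one at $t=0$ and is at most one at $t=8$. A nondecreasing contrast would thus have to be constant. Hence, under monotonicity, the PSQC decreases somewhere in the window, a conclusion that the pointwise bounds cannot deliver.

## 6 Discussion

Under monotonicity and mild regularity, Theorem 1 describes everything that two survival distributions imply about the PSQC curve at a given quantile level. Dropping principal ignorability leaves restrictions on the movement of the curve as well as on its level. For nondecreasing quantile curves, Corollary 1 shows when this matters: the joint criterion differs from the pointwise one only if $p$ decreases.

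Several limitations remain. We treat one quantile level at a time, and curves at different levels must satisfy further joint restrictions. With covariates or without monotonicity, our characterization involves auxiliary functions and concerns continuous solutions of the quantile equation. The confidence set of Section 3 is conservative, and we have not studied its computation or its power on trial data. Sharper inference and an explicit criterion for several quantile levels are natural next steps.

## A Proof of Theorem 3: Prescribed Values along a Graph

We prove Theorem 3 first because the other results depend on it.

### Step 1: The capacity is a measure

**Lemma 1.** *Suppose all costs are nonnegative. Then $\kappa_t$ is the largest Borel measure $\nu\le\mu_t$ such that $\nu(J)\le c$ for every sweep completed by $t$. It is nonincreasing in $t$.*

*Proof.* By (4), $\kappa_t$ is monotone and finitely subadditive, $0\le\kappa_t\le\mu_t$, and $\kappa_t(J)\le c$. It is nonincreasing in $t$, because $\mu_t$ is nonincreasing and more sweeps become available. Any $\nu$ as in the statement satisfies $\nu(B)\le\mu_t(B\setminus\bigcup J_i)+\sum c_i$, so $\nu\le\kappa_t$. It remains to show that $\kappa_t$ is a measure.

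We claim that, for every Borel set $B$ and every $s\in\mathbb R$,
$$
\kappa_t(B)=\kappa_t(B\cap(-\infty,s])+\kappa_t(B\cap(s,\infty)). \tag{A.1}
$$
Take a finite family of sweeps. Each interval either lies on one side of $s$ or has $s$ in its interior.

Consider an upward sweep of the second kind, so that $g(r)<s<g(r')$. Repeated bisection of $[r,r']$ gives $v<v'$ in $[r,r']$, arbitrarily close together, with $g(v)\le s<g(v')$. The upward sweep $(r,v')$ covers $J\cap(-\infty,s]$, and the upward sweep $(v,r')$ covers $J\cap(s,\infty)$. Their total cost is $c+u(v)-u(v')$, which is arbitrarily close to $c$ by uniform continuity of $u$. A downward sweep splits in the same way, with $\ell$ in place of $u$.

The family can therefore be replaced by one family for each side of $s$, at arbitrarily small extra cost. This proves "$\ge$" in (A.1), and subadditivity gives "$\le$".

By (A.1), $\kappa_t$ is finitely additive on the algebra generated by the intervals $(x,y]$. Since it is dominated by $\mu_t$, its restriction to this algebra extends to a Borel measure dominated by $\mu_t$. Both the extension and $\kappa_t$ change by at most $\mu_t(B\triangle B')$ when $B$ is replaced by $B'$. Every Borel set can be approximated in $\mu_t$-measure by sets of the algebra, so the two agree. ∎

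### Step 2: Necessity

Let $(\sigma_t)$ be a fitting thinning. For an upward sweep, $\sigma_r\ge\sigma_{r'}$ gives
$$
u(r)\ge\sigma_{r'}(g(r),\infty)=u(r')+\sigma_{r'}(J),\qquad
\ell(r)\ge\sigma_{r'}(-\infty,g(r)]=\ell(r')-\sigma_{r'}(J).
$$
Hence $d\le\sigma_{r'}(J)\le c$. The downward case is symmetric, and (i) follows.

For $t\ge r'$ we have $\sigma_t(J)\le\sigma_{r'}(J)\le c$. Lemma 1 therefore gives
$$
\sigma_t\le\kappa_t, \tag{A.2}
$$
which implies (ii) and (iii).

### Step 3: Backward construction at finitely many landmarks

Assume (i)–(iii). Call a measure $\sigma$ *admissible at $t$* if $\sigma\le\kappa_t$ and
$$
\sigma(-\infty,g(r)]\le\ell(r),\qquad\sigma(g(r),\infty)\le u(r)\qquad\text{for all }r\in[t_-,t]. \tag{A.3}
$$
The zero measure is admissible at every landmark. A measure admissible at $t$ is admissible at all earlier landmarks.

Let $\sigma'$ be admissible at $t$. We construct an admissible $\sigma\ge\sigma'$ with masses exactly $\ell(t)$ and $u(t)$ on the two sides of $g(t)$. Put
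$$
\sigma=\kappa_t\ \text{ on }(y_-,y_+],\qquad\sigma=\sigma'\ \text{ elsewhere},
$$
where $-\infty\le y_-\le g(t)\le y_+\le\infty$. By (A.3) at $r=t$, by (iii) and by the absence of atoms, $y_-$ and $y_+$ can be chosen to give the required masses. Clearly $\sigma'\le\sigma\le\kappa_t$.

To verify (A.3) for $\sigma$, let $r\le t$ with $g(r)\le g(t)$, and consider the upward sweep $(r,t)$. First,
$$
\sigma(g(r),\infty)=u(t)+\sigma(J)\le u(t)+c=u(r).
$$
Second, if $g(r)\le y_-$, then $\sigma(-\infty,g(r)]=\sigma'(-\infty,g(r)]\le\ell(r)$. If instead $g(r)>y_-$, then $\sigma=\kappa_t$ on $J$, and (ii) gives
$$
\sigma(-\infty,g(r)]=\ell(t)-\kappa_t(J)\le\ell(t)-d=\ell(r).
$$
The case $g(r)\ge g(t)$ is symmetric, with $y_+$ in place of $y_-$.

Given $t_1<\dots<t_n$ in $W$, start from the zero measure and apply this construction at $t_n,t_{n-1},\dots,t_1$. This gives $\sigma_{t_1}\ge\dots\ge\sigma_{t_n}$, with $\sigma_{t_j}\le\mu_{t_j}$ and the prescribed masses.

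### Step 4: Passage to the whole window

Identify each measure dominated by $\mu_{t_-}$ with its density. These densities form a weakly compact subset of $L^2(\mu_{t_-})$. The product of copies of this set, indexed by $W$, is compact by Tychonoff's theorem.

Each condition defining a fitting thinning involves at most two coordinates and is closed. By Step 3, any finite collection of these conditions can be satisfied. Compactness gives a family satisfying all of them. ∎

### Step 5: An extension property

Suppose in addition that $\ell$ and $u$ are nonincreasing. Let $\sigma\le\kappa_t$ have the prescribed masses at $t$. Then $\sigma$ is admissible at $t$. Indeed, for an upward sweep $(r,t)$ we have $\sigma(-\infty,g(r)]\le\ell(t)\le\ell(r)$ and $\sigma(g(r),\infty)\le u(t)+c=u(r)$, and the downward case is symmetric.

We may therefore start Step 3 from $\sigma$ and keep this coordinate fixed in Step 4. Thus **every such $\sigma$ is the value at $t$ of a fitting thinning on $[t_-,t]$.**

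## B Proof of Theorem 1: Identified Set

Throughout, $\mu_t=P_1|_{(t,\infty)}$, $\ell=\tau\bar F_0$ and $u=(1-\tau)\bar F_0$. The costs of Section 4.1 are then those of Section 2.3, and sweeps with empty intervals do not affect (4).

### Step 1: Couplings correspond to thinnings

**Lemma 2.** *Let $(\sigma_t)_{t\in W}$ be a nonincreasing family of finite measures with continuous total mass, with each $\sigma_t$ concentrated on $(t,\infty)$. There is a finite measure $\Pi$ for a pair $(U,V)$, with $U\in(t_-,t_+]\cup\{\infty\}$, such that $\Pi(U>t,V\in B)=\sigma_t(B)$ for $t\in W$. Moreover, $V\ge U$ almost everywhere on $\{U\le t_+\}$.*

*Proof.* The function $(t,y)\mapsto(\sigma_{t_-}-\sigma_t)(-\infty,y]$ is continuous in $t$, is right-continuous in $y$, and has nonnegative rectangle increments. It is therefore the distribution function of a finite measure on $(t_-,t_+]\times\mathbb R$. Add $\sigma_{t_+}$ at $U=\infty$. The last claim follows from $\Pi(U>t\ge V)=0$ for rational $t\in W$. ∎

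A coupling satisfying Assumption 3 gives the thinning $\sigma_t(B)=P(T_0>t,T_1\in B)$, which has total mass $\bar F_0(t)$.

Conversely, take any thinning with this total mass and apply Lemma 2. Set $T_1=V$. Set $T_0=U$ when $U\le t_+$, and otherwise draw $T_0$ from $P_0(\cdot\mid T_0>t_+)$. The leftover measures $P_0|_{(0,t_-]}$ and $P_1-\sigma_{t_-}$ both have mass $F_0(t_-)$, and we couple them arbitrarily. The result has margins $P_0$ and $P_1$ and satisfies $P(T_0>t,T_1\in B)=\sigma_t(B)$. Since $\sigma_t$ is concentrated on $(t,\infty)$, Assumption 3 holds.

Hence $g$ is compatible exactly when some thinning fits $(g,\ell,u)$.

### Step 2: Part (a)

All costs are nonnegative and all demands are nonpositive, so (i) and (ii) of Theorem 3 hold. The first inequality in (iii) is (6). The second implies (5), because $\kappa_t\le P_1$.

Conversely, assume (5) on $W$, and define $y$ by $\bar F_1(y)=(1-\tau)\bar F_0(t)$. For $r\le t$, (5) gives $\bar F_1(g(r))\ge\bar F_1(y)$, so $g(r)\le y$. No sweep completed by $t$ meets $(y,\infty)$, and $y\ge g(t)>t$. Hence $\kappa_t(g(t),\infty)\ge P_1(y,\infty)=u(t)$. Theorem 3 now proves (a).

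### Step 3: Necessity in part (b)

Let $g$ be strictly compatible. For every $y$,
$$
\{t:g(t)\le y\}=\{t:P(T_0>t,T_1\le y)\ge\tau\bar F_0(t)\}.
$$
This set is closed by continuity of $F_0$, so $g$ is lower semicontinuous. Since $g(t)$ is the smallest solution of (2), we have $\sigma_t(g(t)-\varepsilon,g(t)]>0$. By (A.2), the same holds for $\kappa_t$.

### Step 4: Sufficiency in part (b)

Fix $t\in W$ and $0<\varepsilon<g(t)-t$. We first find a fitting thinning whose value at $t$ gives positive mass to $(g(t)-\varepsilon,g(t)]$.

If $t=t_+$, rescale $\kappa_t$ on each side of $g(t)$ to the prescribed mass, and apply Step 5 of Appendix A.

Now let $t<t_+$, and let $(\sigma_v)$ be a fitting thinning for which $\sigma_t$ gives this interval no mass. Choose $\varepsilon'\in(0,\varepsilon)$ such that $B=(g(t)-\varepsilon,g(t)-\varepsilon']$ has $\kappa_t(B)>0$. By lower semicontinuity, choose $t'>t$ with $t'<\min\{t_+,g(t)-\varepsilon\}$ and $g>g(t)-\varepsilon'$ on $[t,t']$. Put $I=(-\infty,g(t)-\varepsilon]$. For $v\in[t,t']$, define
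$$
\lambda_v=(\sigma_v-\sigma_{t'})|_I,\qquad
\tilde\sigma_v=\sigma_v-\kappa_t(B)\,\lambda_v+\lambda_v(I)\,\kappa_t|_B.
$$

This moves mass from $I$ to $B$. Both sets lie below $g(v)$, so the prescribed masses are unchanged. Since $\kappa_t(B)\le1$, the family is nonnegative and nonincreasing in $v$. Since $\sigma_v(B)=0$, $\lambda_v(I)\le1$ and $B\subset(t',\infty)$, we have $\tilde\sigma_v\le\mu_v$ and $\tilde\sigma_t\le\kappa_t$. Also $\tilde\sigma_{t'}=\sigma_{t'}$. Finally,
$$
\lambda_t(I)\ge\tau\bar F_0(t)-\tau\bar F_0(t')>0,
$$
so $\tilde\sigma_t(B)>0$. Keep $\sigma_v$ for $v>t'$, and extend to $[t_-,t]$ by Step 5 of Appendix A. This is the required thinning.

The couplings satisfying Assumption 3 and (2) are closed under countable mixtures. For each open rectangle with rational corners that has positive probability under one of them, select such a coupling. Mix the selected couplings with positive weights. The mixture gives positive probability to every open set that has positive probability under any of the couplings. This includes $\{T_0>t,\ g(t)-\varepsilon<T_1<g(t)\}$ for all $t$ and $\varepsilon$. Under the mixture, $g(t)$ is therefore the smallest solution of (2) at every landmark. ∎

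### Step 5: Formula (7)

Divide $[t_-,t]$ into finitely many pieces on which $g$ is strictly monotone. On one piece, the constraints $\nu(J)\le c$ say that $\nu$ is dominated, over the image of that piece, by the image of $w\,dP_0$ under $g$. This image has density $wf_0/|g'|$.

These constraints imply all the others. Indeed, the interval of an upward sweep $(r,r')$ is covered by the images of the increasing parts of $[r,r']$, and likewise for a downward sweep. By Lemma 1, $\kappa_t$ is the largest measure below $\mu_t$ that satisfies these constraints, which gives (7). ∎

## C Proofs of Corollary 1 and Theorem 2

### Step 1: Corollary 1

Inequality (5) is $p\ge0$. All sweeps are upward. In computing $\kappa_t(t,g(t)]$, we may discard the parts of sweeps before $\rho(t)$, because they cover nothing above $t$. We may also merge sweeps whose time intervals overlap. Neither operation increases the cost.

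The remaining $J_i$ are disjoint subsets of $(t,g(t)]$, and $P_1(J_i)-c_i=p(r_i)-p(r_i')$. Subintervals on which $g$ is constant contribute nothing positive to $N(t)$. Hence
$$
\kappa_t(t,g(t)]=P_1(t,g(t)]-N(t)=\tau\bar F_0(t)+D(t)-p(t)-N(t). \tag{C.1}
$$
Theorem 1(a) gives (8). ∎

### Step 2: Theorem 2(a)

The condition $P_1\le\tau P_0$ on $W$ says that $\underline b$ is nonincreasing. Suppose it holds and $g$ satisfies (3). Then $F_1(g(r))\ge\underline b(t)$ for all $r\le t$. No sweep completed by $t$ meets $(t,F_1^{-1}(\underline b(t))]$. This interval lies in $(t,g(t)]$ and has mass $\tau\bar F_0(t)$, so (6) holds and $g$ is compatible.

If the condition fails, there are $t_-<r<t$ with $\underline b(r)<\underline b(t)$. Since $D(r)>0$ and $\underline b$ is continuous, we may move $t$ toward $r$ so that also $\underline b(t)\le\overline b(r)$. For $r'\in(r,t)$, take any $g$ satisfying (3) that attains the lower bound at $r$ and $t$ and the upper bound at $r'$. With the single sweep $(r,r')$, the right side of (6) at $t$ is at most
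$$
\max\{\underline b(r)-F_1(t),0\}+(1-\tau)\{F_0(r')-F_0(r)\}.
$$
For $r'$ close to $r$, this is less than $\underline b(t)-F_1(t)=\tau\bar F_0(t)$. Thus $g$ is incompatible. ∎

### Step 3: Theorem 2(b), construction of an incompatible curve

Here $D$ is nondecreasing. The curve $g^*$ of Section 2.4 therefore has $N=0$. By (C.1), its capacity $\kappa_t^*$ satisfies
$$
\kappa^*_t(t,g^*(t)]=\tau\bar F_0(t)+\tau D(t),\qquad\bar F_1(g^*(t))=(1-\tau)\{\bar F_0(t)+D(t)\}. \tag{C.2}
$$
We have $F_1(g^*(0))=\tau$ and $\tau-F_1(t_+)<\tau\bar F_0(t_+)$. Hence there is $\eta\in(0,t_+)$ with $P_1(t_+,g^*(\eta)]<\tau\bar F_0(t_+)$, where the interval may be empty. Put $\varepsilon=\tau(1-\tau)D(\eta)/K$.

Choose $\eta=r_1<\dots<r_{k+1}=t_+$ so that $F_1\circ g^*$ increases by at most $\varepsilon$ between consecutive points. Choose $r_i'\in(r_i,r_{i+1})$. Let $\chi:W\to[0,1]$ be continuous, equal to zero on $[0,\eta]$ and at every $r_i$, and equal to one at every $r_i'$. Define $g$ by $F_1\circ g=F_1\circ g^*+\varepsilon\chi$.

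The sweeps $(r_i,r_i')$ of $g$ cover $(g^*(\eta),g(t_+)]$. Their total cost tends to zero as each $r_i'$ approaches $r_i$. For $r_i'$ close enough to $r_i$, inequality (6) therefore fails at $t_+$.

### Step 4: Theorem 2(b), agreement at $K$ landmarks

Given $s_1,\dots,s_K\in W$, let $\tilde g$ equal $g$ at these points and $g^*$ elsewhere. Put
$$
H_t=\bigcup_{j:\,s_j\le t}(g^*(s_j),g(s_j)].
$$
This set is empty for $t\le\eta$. Otherwise $P_1(H_t)\le K\varepsilon\le\tau D(t)$.

Consider a sweep $(r,r')$ of $\tilde g$ completed by $t$. If it is downward, its interval lies in $H_t$. If it is upward, its interval lies in $(g^*(r),g^*(r')]\cup H_t$, and its cost equals that of the same sweep of $g^*$. By Lemma 1, the capacity of $\tilde g$ dominates the restriction of $\kappa_t^*$ to the complement of $H_t$.

The first identity in (C.2) now gives (6) for $\tilde g$. The second gives (5), since $\varepsilon\le(1-\tau)D(t)$ for $t\ge\eta$. Thus $\tilde g$ is compatible. ∎

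## D Proof of Theorem 4: General Characterization

### Step 1: Necessity

Work conditionally on $X=x$. Let $T_*=\min(T_0,T_1)$ and
$$
E_0=\{t_-<T_0\le t_+,\ T_0\le T_1\},\qquad E_1=\{t_-<T_1\le t_+,\ T_1<T_0\}.
$$
Define
$$
h(t)=P(T_*>t),\qquad m_a(t)=P\{T_*>t,\ T_a\le g_a(t)\},\qquad\beta_a(B)=P(T_a\in B,E_a).
$$
The functions $h$ and $m_a$ are continuous, because the margins have no atoms and $g_a$ is continuous. Conditions (i) and (ii) follow from the definitions and the Fréchet inequality.

On $E_a$ we have $T_*=T_a$. Hence $\sigma^a_t(B)=P(T_a\in B,T_*>t,E_a^c)$ is a thinning that fits the triple in (iii). Theorem 3 gives (iii).

### Step 2: Sufficiency at a fixed covariate value

Theorem 3 provides fitting thinnings $\sigma^0$ and $\sigma^1$. The total mass of $\sigma_t^a$ is $h(t_+)+\beta_{1-a}(t,t_+]$.

Apply Lemma 2 to $\sigma^a$. On $\{U\le t_+\}$, where $U$ has distribution $\beta_{1-a}$, set $(T_{1-a},T_a)=(U,V)$. Do this for both values of $a$. Then add any coupling of $\sigma^0_{t_+}$ and $\sigma^1_{t_+}$, both of which have mass $h(t_+)$.

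The sum of these three measures lives on $(t_-,\infty)^2$. For each $t\in W$, its restriction to $\{T_*>t\}$ has $T_a$-margin $\sigma^a_t+\beta_a|_{(t,\infty)}$. This margin has total mass $h(t)$, and mass $m_a(t)$ at or below $g_a(t)$.

The unused part of $P_a(\cdot\mid x)$ has mass $F_a(t_-\mid x)$ on $(0,t_-]$ and mass $\bar F_a(t_-\mid x)-h(t_-)$ on $(t_-,\infty)$. By (ii), the latter is at most $F_{1-a}(t_-\mid x)$. We can therefore pair each arm's unused mass above $t_-$ with the other arm's mass in $(0,t_-]$, and pair what remains arbitrarily. This adds no mass to $\{T_*>t_-\}$ and completes a coupling with the required $h,m_0,m_1$.

### Step 3: Averaging over covariates

Consider the pairs $(x,\pi)$ such that the probability measure $\pi$ has margins $P_a(\cdot\mid x)$ and reproduces $h,m_0,m_1$ on a countable dense subset of $W$. These pairs form a Borel set. By Step 2, its section is nonempty for almost every $x$.

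The Jankov–von Neumann theorem states that a Borel subset of a product of standard Borel spaces admits a universally measurable selection on its projection (Kechris, 1995, Theorem 18.1). The selection agrees almost everywhere with a Borel kernel. By continuity, this kernel reproduces $h,m_0,m_1$ on all of $W$. Averaging over $X$ and using (i) proves sufficiency.

Finally, Assumption 3 is equivalent to $h=\bar F_0(\cdot\mid x)$ on $W$ for almost every $x$. It makes $E_1$ a null event, so the measures in Step 1 are $\beta_1=0$ and $\beta_0=P_0(\cdot\mid x)|_W$. ∎

## E Proofs of Propositions 1 and 2

### Step 1: Proposition 1

The set in (6) is a union of at most $k+1$ intervals. The inequality therefore involves at most $2k+2$ values of $F_1$ and $2k+1$ values of $F_0$, with coefficients of absolute value at most one. On the event in (9), its plug-in error is at most $(4k+3)\varepsilon_n$. The other two conditions involve two values each. Taking $\tilde g_0=g_0$ proves coverage.

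An incompatible $g$ strictly violates one inequality of Theorem 1(a), which involves finitely many landmarks. Suppose that $g-g_0\in\mathcal C_n$ through some $\tilde g_0$. As the uniform estimation error and $\varepsilon_n$ tend to zero, Assumption 2 forces $\tilde g_0\to g_0$ at those landmarks.

The sweeps in the violated inequality then keep their directions for $\tilde g_0+g-g_0$. The two sides of the plug-in inequality approach those of the violated one, while the tolerance vanishes. Membership is thus impossible once the estimation error and $\varepsilon_n$ are small enough. ∎

### Step 2: Proposition 2

For necessity, take $\psi(T_0)=E\{Z\mid\min(T_0,t_+)\}$. Conditional Jensen's inequality and Assumption 3 give
$$
E\{\varphi(\psi(T_0))I(T_0>t)\}\le E\{\varphi(Z)I(T_0>t)\}\le E\{\varphi(Z)I(T_1>t)\}.
$$

For sufficiency, write $\nu\le_E\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for every nonnegative convex $\varphi$. We use two results of Beiglböck and Juillet (2016, Section 4) on finite measures with finite first moments.

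- If $\nu\le_E\mu$, then among the measures $\sigma\le\mu$ that dominate $\nu$ in convex order, there is a least one in convex order. It is called the shadow $S^\mu(\nu)$.
- If $\nu+\nu'\le_E\mu$, then $S^\mu(\nu+\nu')=S^\mu(\nu)+S^{\mu-S^\mu(\nu)}(\nu')$.

Let $\mu$ be the law of $Z$ and $\mu_t=\mu|_{(t,\infty)}$. Let $\nu_t$ be the image of $P_0|_{(t,\infty)}$ under $\psi$. By hypothesis, $\nu_t\le_E\mu_t\le\mu$. Put $\sigma_t=S^\mu(\nu_t)$. This family is nonincreasing by the second result, and it has mass $\bar F_0(t)$ and first moment $M(t)$.

By minimality, $S^{\mu_t}(\nu_t)$ dominates $\sigma_t$ in convex order. Testing with $y\mapsto\max(t-y,0)$ shows that $\sigma_t$ has no mass below $t$. Since $\mu$ has no atom at $t$, it follows that $\sigma_t\le\mu_t$.

The measures $(d\sigma_t/d\mu)(\min(y,L))\,P_1(dy)$ therefore form a thinning of $P_1|_{(t,\infty)}$ with total mass $\bar F_0(t)$. Step 1 of Appendix B turns this thinning into the required coupling. ∎
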